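# Limits of Throughput Improvement over Harvest-Then-Transmit in Wireless Powered Devices with Monomial Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**—A half-duplex wireless powered device (WPD) must divide a finite frame between charging and transmitting. Abad and Ercetin found the best offline and online policies among those that charge first and transmit afterwards. Their model has a reciprocal finite-state i.i.d. channel, linear harvesting, and a rate proportional to the $m$-th root of the received power. We bound what any half-duplex schedule can add in this model, even if it knows all channel gains in advance and switches modes freely. In expected throughput, such a schedule gains at most a factor $2$ over their offline policy, and no smaller constant holds for all $m$. Over their online policy it gains at most $\min\{2.56,\,2+1/m\}$. As $m\downarrow1$, the largest possible gain over the online policy converges to an explicit constant $\kappa\approx2.498$. We then allow independent gains that are not identically distributed. The worst-case ratio between the offline and online harvest-then-transmit policies over $T$ slots is then $(1/m-1/2+o(1))\ln T$ for $1<m<2$, and it is bounded for $m\ge2$.

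## I. Introduction

### A. Motivation

In a harvest-then-transmit (HTT) protocol [2], an access point charges a WPD, which then spends the energy on its uplink. Abad and Ercetin [1] optimized this protocol when the channel changes within the frame. Their online policy ends charging at a time-dependent energy threshold, and then spends a channel-dependent fraction of the battery in each slot. In their simulations it is close to their offline policy, which has non-causal channel state information (CSI).

This leaves open how much room for improvement there is. The simulations cover particular fading laws. Moreover, the offline policy is itself restricted to a single switch, whereas a WPD could charge in some channel states and transmit in others throughout the frame. We therefore compare both policies with the best of all half-duplex schedules, uniformly over the fading law and the frame length.

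### B. Contributions

The first three results concern the finite-state i.i.d. model of [1]. The fourth drops the assumption of identical distributions.

- No half-duplex schedule exceeds twice the expected throughput of offline HTT. Two-state channels approach this factor as the monomial order $m$ approaches $2$ (Theorem 1).
- No half-duplex schedule exceeds $\min\{2.56,\,2+1/m\}$ times the expected throughput of the online policy of [1] (Theorem 2).
- For $m=1$, and in the limit $m\downarrow1$, the exact factor is $\kappa\approx2.498$. The best constant valid for all $m$ is thus determined to within 3%. Even offline HTT can exceed the online policy by a factor approaching $(1+m)^{1/m}$ when $m<2$ (Theorem 3).
- For independent gains and $m>1$, the ratio of offline to online HTT is bounded uniformly in the horizon if and only if $m\ge2$. For $1<m<2$ we find its worst-case growth, including the leading constant (Theorem 4).

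### C. Related Work

The closest work is [1], where the online and offline policies are compared numerically. Closed-form causal scheduling with monomial costs appears earlier in [3]. For exogenous energy arrivals, [4] gives the offline solution, [5] bounds the finite horizon efficiency of online policies, and [6] gives distribution-free guarantees on long-term throughput. In those models, harvesting does not compete with transmission for slots.

Comparisons of causal and non-causal decisions are called prophet inequalities. For selecting one of several i.i.d. values, the sharp factor is about $1.342$ [7]–[9]. There are versions with Poisson arrivals [10] and with unequal numbers of observations [11]. For divisible goods with independent concave valuations having diminishing returns, the sharp factor is $2$ [12]. These results assume a supply that is given at the start. They do not cover our problem, where the supply is earned from the same random sequence on which it is spent, and where the factor exceeds $2$. We know of no earlier distribution-free guarantee for this problem.

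We borrow several ideas. The threshold weighting in Lemma 4(a) and the extremal law in Appendix C adapt the methods of [7]–[10]. Lemma 1 uses the identity of Kac and Spitzer [13], [14]. Lemma 2 is related to the log-concavity of fractional moments of sample means proved in [15].

### D. Outline

Sections II and III give the model and the benchmarks. Sections IV and V treat the offline and online policies, and Section VI treats non-identical distributions. Section VII evaluates the constants, and Section VIII concludes. The theorems are proved in the appendices.

## II. System Model

A frame has $T\ge2$ slots. The channel gains $g_1,\dots,g_T\ge0$ take finitely many values and have known distributions. Except in Section VI, they are i.i.d. and not identically zero. The battery starts empty and has unlimited capacity.

In slot $t$, the WPD does one of two things. It either harvests energy $g_t$, usable from slot $t+1$, or spends energy $p_t$ and delivers $(g_tp_t)^{1/m}$ bits. We have set the beacon power, harvesting efficiency and energy coefficient of [1] to one, since they cancel in all ratios.

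For $m>1$, write
$$\theta=1-\frac1m,\qquad q=\frac1\theta,\qquad X_t=g_t^{1/m}.$$
Let $\|X_J\|_r$ denote the $\ell_r$ norm of $(X_t)_{t\in J}$. We also allow the linear rate $m=1$, with $q=\infty$.

## III. Problem Formulation

By [1, Theorem 1], which is an instance of Hölder's inequality, offline HTT has expected throughput
$$\mathrm{OFF}=\mathbb E\max_k\|X_{[1,k]}\|_m\,\|X_{(k,T]}\|_q .$$

With causal CSI, a battery level $e$ and $k$ transmission slots are worth $e^{1/m}Q_k$ [1, Theorem 2], where
$$Q_0=0,\qquad Q_{k+1}=\mathbb E\|(X_1,Q_k)\|_q. \tag{1}$$
This follows by backward induction from $\max_{0\le\alpha\le1}[x\alpha^{1/m}+v(1-\alpha)^{1/m}]=\|(x,v)\|_q$. The online policy [1, Algorithm 1] attains
$$\mathrm{ON}=\max_\tau\mathbb E\big[\|X_{[1,\tau]}\|_m\,Q_{T-\tau}\big],$$
where $\tau$ ranges over stopping times.

Our benchmark chooses the set $\mathcal H$ of harvesting slots and the powers after seeing all gains:
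$$\mathrm{OPT}=\mathbb E\max_{\mathcal H,\;p\ge0}\Big\{\sum_{t\notin\mathcal H}(g_tp_t)^{1/m}:\ \sum_{s\le t}p_s\le\sum_{s<t,\ s\in\mathcal H}g_s\ \text{ for all }t\Big\}.$$
Clearly $\mathrm{ON}\le\mathrm{OFF}\le\mathrm{OPT}$. Define $\kappa_m$ as the supremum of $\mathrm{OPT}/\mathrm{ON}$ over all horizons and finite-state i.i.d. laws.

For a fixed horizon and law, all three throughputs are continuous in $m\ge1$. It therefore suffices to prove upper bounds for $m>1$, which we assume in all lemmas. We use the notation
$$A_k=\mathbb E\|X_{[1,k]}\|_m,\qquad B_k=\mathbb E\|X_{[1,k]}\|_q .$$
Note that $Q_k\le B_k$, $\ \mathrm{OFF}\ge A_kB_{T-k}$, and $\mathrm{ON}\ge A_kQ_{T-k}$.

## IV. Improving on the Offline Policy

We first remove the choice of modes from the benchmark.

**Lemma 1.** $\displaystyle \mathrm{OPT}\le\sum_{k=1}^{T-1}\frac{A_kB_k}{k}$.

*Proof.* Allow each slot to have separate harvesting and uplink gains, and fix the gains of all slots but one. If that slot has harvesting gain $e$ and uplink gain $g$, the optimal throughput is $\Phi(e,g)=\max\{f_1(e),f_2(g)\}$. Here $f_1$ and $f_2$ are nondecreasing and correspond to the two modes of the slot. For $g\ge g'$,
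$$\Phi(g,g)+\Phi(g',g')\le\Phi(g,g')+\Phi(g',g),$$
because one term on the right equals $\Phi(g,g)$ and the other is at least $\Phi(g',g')$. Hence replacing the harvesting gain by an independent copy cannot lower the expected optimum. Do this in every slot, and then let every slot both harvest and transmit.

Let $n=T-1$. Let $e_i$ be the harvest of slot $i$, and let $p_i$ and $d_i$ be the power and the value of $X^q$ in slot $i+1$. The variables $e_1,\dots,e_n,d_1,\dots,d_n$ are independent, and the throughput is $\sum_ip_i^{1/m}d_i^{\theta}$. Direct integration gives
$$p^{1/m}d^{\theta}=\frac1{mq}\int_0^\infty\min(p,wd)\,w^{-1-\theta}\,dw. \tag{2}$$

Fix $w$ and put $S_k=\sum_{i\le k}(wd_i-e_i)$. For each $0\le k\le n$, energy causality gives
$$\sum_{i\le n}\min(p_i,wd_i)\le\sum_{i\le k}e_i+w\sum_{i>k}d_i=w\sum_{i\le n}d_i-S_k .$$
For a random walk with integrable i.i.d. steps, $\mathbb E\max_{0\le k\le n}S_k=\sum_{k=1}^n\mathbb ES_k^+/k$ [13], [14]. The minimum over $k$ of the right-hand side therefore has expectation
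$$\sum_{k=1}^n\frac1k\,\mathbb E\min\Big(\sum_{i\le k}e_i,\ w\sum_{i\le k}d_i\Big).$$
Integrate as in (2) and use independence. ∎

Next we extend $A_k$ and $B_k$ to real arguments. Let $Y\ge0$ take finitely many values and not be identically zero, and let $0<r<1$. The function $\Psi(\xi)=-\ln\mathbb Ee^{-\xi Y}$ is increasing and concave, with $\Psi(0)=0$. Put $x(y)=(\Psi^{-1}(y))^{-r}/\Gamma(1-r)$, with $x(y)=0$ beyond the range of $\Psi$. Define
$$M(s)=\frac r{\Gamma(1-r)}\int_0^\infty\frac{1-e^{-s\Psi(\xi)}}{\xi^{1+r}}\,d\xi=\int_0^\infty se^{-sy}x(y)\,dy. \tag{3}$$
The two integrals agree by Fubini's theorem.

**Lemma 2.** For i.i.d. copies $Y_i$ of $Y$, we have $M(k)=\mathbb E(Y_1+\dots+Y_k)^r$. The function $M$ is concave, and $M(s)/s^r$ is a nondecreasing concave function of $s^{1-r}$.

*Proof.* The first two claims follow from the first integral in (3) and the identity
$$z^r=\frac r{\Gamma(1-r)}\int_0^\infty(1-e^{-\xi z})\,\xi^{-1-r}d\xi .$$
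By concavity of $\Psi$, the function $y^rx(y)$ is bounded and nonincreasing. Thus $x$ is a nonnegative mixture of the functions $y^{-r}\mathbf 1\{y<L\}$, $0<L\le\infty$. For each of these,
$$M(s)/s^r=\int_0^{sL}e^{-z}z^{-r}dz .$$
This is constant if $L=\infty$. Otherwise its derivative with respect to $s^{1-r}$ is $L^{1-r}e^{-sL}/(1-r)$, which is positive and decreasing. ∎

Let $A(s)$ and $B(s)$ be the function $M$ for $(Y,r)=(X_1^m,1/m)$ and $(X_1^q,\theta)$, respectively. Put $a(s)=A(s)/s^{1-\theta}$ and $b(s)=B(s)/s^\theta$, so that $A_kB_k/k=a(k)b(k)$. Supporting lines in Lemma 2 give, for every $s>0$, numbers $\gamma,\gamma'\in[0,1]$ such that for all $k>0$,
$$a(k)\le a(s)\big[1-\gamma+\gamma(k/s)^\theta\big],\qquad b(k)\le b(s)\big[1-\gamma'+\gamma'(k/s)^{1-\theta}\big]. \tag{4}$$

**Theorem 1.** For every $m\ge1$, horizon and finite-state i.i.d. law,
$$\mathrm{OPT}\le2A_{\lfloor T/2\rfloor}B_{\lceil T/2\rceil}\le2\,\mathrm{OFF}.$$
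For $m>1$ with $m\ne2$, the supremum of $\mathrm{OPT}/\mathrm{OFF}$ over horizons and two-state laws is at least $m^{1/m}q^{1/q}$. This quantity tends to $2$ as $m\to2$.

*Proof.* See Appendix A. ∎

## V. Improving on the Online Policy

### A. Value of Causal Power Allocation

We bound the recursion (1) from below by a differential equation. From now on, $\Psi$ and $x$ refer to $(Y,r)=(X_1^q,\theta)$. For $v>0$, define
$$R(v)=\frac\theta{\Gamma(1-\theta)}\int_0^\infty e^{-\xi v^q}\Psi(\xi)\,\xi^{-1-\theta}d\xi .$$
This function is finite, positive and decreasing. Let $V$ be the inverse of $v\mapsto\int_0^vdw/R(w)$. Then $V(0)=0$, $V'=R(V)$, and $V$ is concave.

**Lemma 3.** We have $Q_k\ge V(k)$ for all $k$, and $V(s)/s^\theta$ is nondecreasing.

*Proof.* Let
$$F(t,v)=\frac\theta{\Gamma(1-\theta)}\int_0^\infty\big(1-e^{-\xi v^q-t\Psi(\xi)}\big)\xi^{-1-\theta}d\xi .$$
Then $F(0,v)=v$ and $F(1,v)=\mathbb E\|(X_1,v)\|_q$. Write $\langle\cdot\rangle$ for the average under the probability density $v^{q-1}e^{-\xi v^q}\xi^{-\theta}/\Gamma(1-\theta)$. We have
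$$\partial_vF=\langle e^{-t\Psi}\rangle,\qquad \partial_tF=\theta v^{1-q}\langle e^{-t\Psi}\,\Psi/\xi\rangle,\qquad R=\theta v^{1-q}\langle\Psi/\xi\rangle .$$
Both $e^{-t\Psi}$ and $\Psi/\xi$ are nonincreasing in $\xi$. Chebyshev's association inequality thus gives $\partial_tF\ge R\,\partial_vF$. Hence $F(1-t,V(k+t))$ is nonincreasing for $t\in[0,1]$, so $V(k+1)\le F(1,V(k))$. The first claim follows by induction.

Also $(V^q)'=\langle\Psi/\xi\rangle$, evaluated at $v=V$. This is nondecreasing in $v$, since the law of $\xi$ scales as $v^{-q}$. Thus $V^q$ is convex and vanishes at $0$, which gives the second claim. ∎

Let $N=T-\frac12$. For $0\le\sigma<1$, define
$$I_\sigma=\int_0^1r^{-\sigma}B(Nr)\,dr,\qquad \phi_\sigma(y)=\int_0^1r^{-\sigma}(1-e^{-ry})\,dr,\qquad \psi_\sigma(y)=\phi_\sigma(y)-y\phi_\sigma'(y).$$
The function $\psi_\sigma$ has derivative $-y\phi_\sigma''$ and increases from $0$ to $1/(1-\sigma)$. For $C>1/(1-\sigma)$, put
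$$u_\sigma(C)=\int_0^\infty\frac{-\phi_\sigma''(y)}{C-\psi_\sigma(y)}\,dy. \tag{5}$$

**Lemma 4.**

(a) For $C>1/(1-\sigma)$, we have $I_\sigma\le C\,V(Nu_\sigma(C))$.

(b) For $0\le\sigma\le\theta$, we have $I_\sigma\le\dfrac{2+1/m}{2-\sigma}\,V(N/2)$.

*Proof.* Let $\mathcal E$ be a unit exponential variable and let $Z=\mathcal E^{-\theta}/\Gamma(1-\theta)$. Then $\mathbb EZ=1$ and $\mathbb E[\mathcal EZ]=1/m$. The set $\{y:x(y)>w\}$ has length $\Psi((\Gamma(1-\theta)w)^{-q})$. Integrating over $w>vZ$ and changing variables gives
$$R(v)=\mathbb E\int_0^\infty(x(y)-vZ)^+dy. \tag{6}$$
We use only (3), (6) and $V'=R(V)$. These relations persist when $x(y),R,V(s),B(s)$ are replaced by $x(y/N),NR,V(Ns),B(Ns)$, so we may take $N=1$.

Suppose that continuous integrable functions $\mu>0$ and $\beta,\lambda\ge0$ on $(0,z_1)$ satisfy
$$\mu(z)R(v)\ge\beta(z)-\lambda(z)v\qquad\text{for all }v>0 .$$
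Let $\Lambda(z)=\int_0^z\lambda$, let $C>\Lambda(z_1)$, and put $t(z)=\int_z^{z_1}\mu/(C-\Lambda)$. Then
$$-\frac d{dz}\big[(C-\Lambda(z))V(t(z))\big]=\lambda V+\mu R(V)\ge\beta .$$
Integration yields
$$\int_0^{z_1}\beta\le C\,V\Big(\int_0^{z_1}\frac\mu{C-\Lambda}\Big). \tag{7}$$

(a) Restricting (6) to $y<z$ gives $R(v)\ge\int_0^zx-zv$. Multiply by $\mu=-\phi_\sigma''(z)$, for $0<z<\infty$. Then $\Lambda=\psi_\sigma$, and $\int\beta=\int x\,\phi_\sigma'=I_\sigma$ by (3). Now apply (7).

(b) Restricting (6) to $y<\mathcal E/r$ gives $rR(v)\ge B(r)-v/m$. Multiply by $r^{-\sigma}$ and set $z=1-r\in(0,1)$. Then $\int\beta=I_\sigma$ and $\Lambda=c(1-r^{1-\sigma})$, where $c=1/(m(1-\sigma))\le1$. Take $C=(2+1/m)/(2-\sigma)>1$. By Jensen's inequality,
$$\int_0^1\frac{r^{1-\sigma}\,dr}{C-c+c\,r^{1-\sigma}}\le\frac1{(2-\sigma)(C-c)+c}=\frac12 .$$
Apply (7) again. ∎

### B. Choice of the Charging Duration

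The half slot between $N$ and $T$ pays for rounding durations to integers.

**Lemma 5.**

(a) $A(N/2)V(N/2)\le\mathrm{ON}$.

(b) If $s+t=N$ and $0<s\le2t$, then $A(s)V(t)\le(3/2)^\theta\,\mathrm{ON}$.

*Proof.* By Lemma 3, $A(i)V(j)\le\mathrm{ON}$ for integers with $i+j\le T$. By concavity, $A(s)/s$ and $V(s)/s$ are nonincreasing. By Lemmas 2 and 3, $A(s)/s^{1-\theta}$ and $V(s)/s^\theta$ are nondecreasing.

(a) For even $T$, round both arguments up. For $T=2j+1$, both arguments equal $j+\frac14$. At least one of $A(s)/\sqrt s$ and $V(s)/\sqrt s$ is nondecreasing. Round the argument of that function up and the other down. The product does not decrease, because $(j+\frac14)^3\le j^2(j+1)$ for $j\ge1$.

(b) If $\lceil s\rceil+\lceil t\rceil\le T$, round both up. Otherwise $t=j+\delta$ and $s=i+\frac12-\delta$, with integers $i+j=T-1$ and $0<\delta<\frac12$. From $s\le2t$ we get $i\le2j$, and so $j\ge1$. Therefore
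$$st\le ij+j(\tfrac12+\delta)+\delta(\tfrac12-\delta)\le(i+1)j .$$
It follows that
$$\frac{A(i+1)V(j)}{A(s)V(t)}\ge\Big(\frac{i+1}s\Big)^{1-\theta}\frac jt\ge\Big(\frac jt\Big)^\theta\ge\Big(\frac23\Big)^\theta .\qquad∎$$

We can now define the constant $\kappa$. For $\sigma=0$,
$$\phi_0(y)=1-\frac{1-e^{-y}}y,\qquad \psi_0(y)=1+e^{-y}-\frac{2(1-e^{-y})}y .$$
The function $1-u_0(C)+Cu_0'(C)$ has derivative $Cu_0''(C)>0$ and tends to $1$ as $C\to\infty$. It tends to $-\infty$ as $C\downarrow1$, because $-\phi_0''/(1-\psi_0)^2\sim1/(2y)$ at infinity. Let $C_*>1$ be its unique zero, and set
$$u_*=u_0(C_*)<1,\qquad \kappa=\frac{C_*}{1-u_*}. \tag{8}$$

**Theorem 2.** For every $m\ge1$, horizon and finite-state i.i.d. law,
$$\mathrm{OPT}\le\min\Big\{2+\frac1m,\ \ 2.56,\ \ \Big(2-\frac1m\Big)\kappa\Big\}\,\mathrm{ON}.$$

*Proof.* See Appendix B. ∎

The proof of the first two bounds uses a fixed charging duration of $\lfloor T/2\rfloor$ or $\lceil T/2\rceil$ slots, which does not depend on the fading law.

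### C. Worst-Case Channels

The hard channels have a weak background that supplies almost all the energy, and occasional peaks that carry almost all the data.

**Theorem 3.** For finite-state i.i.d. channels, the following hold.

(a) $\kappa_1=\lim_{m\downarrow1}\kappa_m=\kappa$. Consequently $\kappa\le\sup_{m>1}\kappa_m\le2.56$.

(b) For $1\le m<2$, the supremum of $\mathrm{OFF}/\mathrm{ON}$ over horizons and two-state laws is at least $(1+m)^{1/m}$.

*Proof.* See Appendix C. ∎

Part (b) shows that the near equality of online and offline HTT observed in [1] does not extend to all instances of that model.

## VI. Non-Identically Distributed Fading

Let the gains now be independent with slot-dependent laws, as for a WPD moving along a known path. The induction behind (1) is unchanged. It gives
$$W_{T+1}=0,\qquad W_t=\mathbb E\|(X_t,W_{t+1})\|_q,\qquad \mathrm{ON}=\max_\tau\mathbb E\big[\|X_{[1,\tau)}\|_mW_\tau\big].$$
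Here $\tau$ is the first transmission slot, and the event $\{\tau=t\}$ depends only on slots before $t$.

**Theorem 4.** For $m>1$ and independent finite-state gains,
$$\mathrm{OFF}\le\Big[\Big(\frac1m-\frac12\Big)^+\ln T+20\Big]\mathrm{ON}.$$
For fixed $1<m<2$, the supremum of $\mathrm{OFF}/\mathrm{ON}$ over such channels is $\big(\frac1m-\frac12+o(1)\big)\ln T$ as $T\to\infty$.

*Proof.* See Appendix D. ∎

The transition at $m=2$ comes from reciprocity. Charging is governed by the $\ell_m$ norm and transmission by the $\ell_q$ norm of the same sequence. Only for $m<2$ can many weak slots be valuable for charging and almost useless for transmission.

## VII. Numerical Results

Numerical evaluation of (5) and (8) gives $C_*\approx1.418$, $u_*\approx0.432$ and $\kappa\approx2.498$. No proof depends on these three decimals. For the order $m=3$ illustrated in [1], Theorems 1 and 2 give $1.889<\kappa_3\le7/3$.

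The bound $2.56$ uses two inequalities:
$$u_0(1.28)<\tfrac12,\qquad u_{1/3}(1.61)<\tfrac12. \tag{9}$$
We verify them with finite sums. Substitute $z=\phi_\sigma'(y)=\int_0^1r^{1-\sigma}e^{-ry}dr$, so that
$$u_\sigma(C)=\int_0^{1/(2-\sigma)}\frac{dz}{C-\psi_\sigma},\qquad \psi_\sigma=\frac{1-e^{-y}-(2-\sigma)yz}{1-\sigma}.$$
Since $d\psi_\sigma/dz=-y$, the function $\psi_\sigma$ is convex in $z$. Replacing it by its chords between nodes $(z_i,\psi_i)$ gives the upper bound
$$u_\sigma(C)\le\sum_i\frac{z_i-z_{i+1}}{\psi_{i+1}-\psi_i}\,\ln\frac{C-\psi_i}{C-\psi_{i+1}} .$$

| $y$ | $z\ (\sigma=0)$ | $\psi\ (\sigma=0)$ | $z\ (\sigma=1/3)$ | $\psi\ (\sigma=1/3)$ |
|---|---|---|---|---|
| 0 | 0.5 | 0 | 0.6 | 0 |
| 0.5 | 0.3608 | 0.0327 | 0.4425 | 0.0370 |
| 1 | 0.2642 | 0.1036 | 0.3319 | 0.1184 |
| 1.5 | 0.1965 | 0.1873 | 0.2532 | 0.2156 |
| 2 | 0.1485 | 0.2707 | 0.1966 | 0.3140 |
| 3 | 0.0890 | 0.4163 | 0.1247 | 0.4902 |
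| 4 | 0.0568 | 0.5275 | 0.0843 | 0.6298 |
| 6 | 0.0273 | 0.6700 | 0.0451 | 0.8196 |
| 10 | 0.0100 | 0.8001 | 0.0194 | 1.0138 |
| 20 | 0.0025 | 0.9000 | 0.0061 | 1.1937 |
| 50 | 0.0004 | 0.9600 | 0.0013 | 1.3337 |
| $\infty$ | 0 | 1 | 0 | 1.5 |

The two sums are $0.4991$ and $0.4957$, with rounding errors below $0.0005$. This proves (9).

## VIII. Conclusions

In the i.i.d. model of [1], free mode switching and full foresight improve on offline HTT by at most a factor $2$, which is sharp over all monomial orders. They improve on the online policy by at most $2.56$, and the exact worst-case factor tends to $\kappa\approx2.498$ as the rate becomes linear. With independent non-identical gains and $m>1$, online HTT stays within a constant factor of offline HTT exactly when $m\ge2$.

We have not determined $\kappa_m$ for a fixed $m>1$, nor whether $\sup_m\kappa_m=\kappa$. Our examples use widely separated channel states, so they do not conflict with the simulations in [1].

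## Appendix A: Proof of Theorem 1

*Upper bound.* Use (4) with $s=T/2$, and write $z=k/s-1$. Jensen's inequality and the weighted arithmetic-geometric mean inequality give
$$\frac{a(k)b(k)}{a(s)b(s)}\le(1+\gamma z)^\theta(1+\gamma'z)^{1-\theta}\le1+\big(\theta\gamma+(1-\theta)\gamma'\big)z .$$
The values of $z$ sum to zero over $k=1,\dots,T-1$. By Lemma 1,
$$\mathrm{OPT}\le(T-1)a(s)b(s)=2\,\frac{T-1}T\,A(T/2)B(T/2).$$
Concavity gives $\frac{T-1}TA(T/2)\le A_{\lfloor T/2\rfloor}$, and monotonicity gives $B(T/2)\le B_{\lceil T/2\rceil}$.

*Lower bound.* Let $X=K$ with probability $K^{-(m+q)/2}$, and $X=1$ otherwise. Since $m\ne q$, as $K\to\infty$ one state carries a fraction tending to one of $\mathbb EX^m$, and the other does so for $\mathbb EX^q$. Call these states $h$ and $d$, respectively.

Fix $K$ and let $T\to\infty$. By the strong law of large numbers and bounded convergence,
$$\frac{\mathrm{OFF}}T\to(\mathbb EX^m)^{1/m}(\mathbb EX^q)^{1/q}\max_{0\le s\le1}s^{1/m}(1-s)^{1/q}.$$
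The maximum equals $m^{-1/m}q^{-1/q}$.

Consider a schedule that harvests for the first $\lceil\varepsilon T\rceil$ slots. Afterwards it harvests in state $h$, and in state $d$ it spends $\mathbb E[X^m;h]/\mathbb P(d)$ if that much is available. The battery increments are bounded and have mean zero, so a shortage has probability tending to zero. The throughput per slot tends to
$$(1-\varepsilon)\,\mathbb E[X^m;h]^{1/m}\,\mathbb E[X^q;d]^{1/q}.$$
Let $\varepsilon\to0$ and then $K\to\infty$. ∎

## Appendix B: Proof of Theorem 2

For a nonnegative, nondecreasing, concave function $f$, the trapezoid rule gives
$$\sum_{k=1}^{T-1}f(k)\le\int_0^Tf-\tfrac12f(T)\le\int_0^Nf .$$
Both $b$ and $B$ are such functions. Hence $\sum_kb(k)\le N^{1-\theta}I_\theta$ and $\sum_kB(k)\le NI_0$. Combine Lemma 1 with the first inequality of (4) at $s=(1-u)N$. For every $0<u<1$, this gives
$$\mathrm{OPT}\le\frac{A((1-u)N)}{1-u}\,\max\{I_0,\ (1-u)^\theta I_\theta\}. \tag{10}$$

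*The bound $2+1/m$.* Take $u=1/2$. Since $2^{1-\theta}\le2-\theta$, Lemma 4(b) bounds both entries of the maximum by $\frac12(2+1/m)V(N/2)$. Apply Lemma 5(a).

*The bound $2.56$.* Again take $u=1/2$. By Lemma 4(a) and (9),
$$2^{-\sigma}I_\sigma\le1.28\,V(N/2)$$
for $\sigma=0$ and $\sigma=1/3$. The left-hand side is convex in $\sigma$, so the inequality holds throughout $[0,1/3]$. This bounds both entries of the maximum when $\theta\le1/3$.

For $\theta\ge1/3$, Lemma 4(b) gives
$$2^{-\theta}I_\theta\le\frac{3-\theta}{2^\theta(2-\theta)}\,V(N/2).$$
The coefficient has logarithmic derivative $\frac1{(2-\theta)(3-\theta)}-\ln2<0$, and it equals $1.6\cdot2^{-1/3}<1.28$ at $\theta=1/3$. In both cases, Lemma 5(a) completes the argument.

*The bound $(1+\theta)\kappa$.* Let $w=-\phi_0''$, so that $\int w=1/2$. The definition of $C_*$ gives
$$1-2u_*=\int\frac{w\psi_0}{(C_*-\psi_0)^2}\le\frac1{C_*-1}\int\frac{w\psi_0}{C_*-\psi_0}=\frac{C_*u_*-1/2}{C_*-1}.$$
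Hence $u_*\ge(C_*-\frac12)/(3C_*-2)>1/3$.

The functions $r^\theta$ and $r^{-\theta}B(Nr)$ are nondecreasing, so Chebyshev's association inequality gives $I_\theta\le(1+\theta)I_0$. Lemma 4(a) gives $I_0\le C_*V(u_*N)$. Using (10) with $u=u_*$, and then Lemma 5(b),
$$\mathrm{OPT}\le\kappa\,(3/2)^\theta\max\{1,\ (1+\theta)(2/3)^\theta\}\,\mathrm{ON}=(1+\theta)\,\kappa\,\mathrm{ON}.$$
The last step uses $(3/2)^\theta\le1+\theta$. ∎

## Appendix C: Proof of Theorem 3

*Part (a).* Continuity on each fixed instance gives $\liminf_{m\downarrow1}\kappa_m\ge\kappa_1$. By Theorem 2, it remains to show that $\kappa_1\ge\kappa$. Let $m=1$, and abbreviate $C=C_*$, $u=u_*$, $\phi=\phi_0$, $\psi=\psi_0$ and $w=-\phi''$.

We first design the peaks. Define
$$h(y)=\int_y^\infty\frac w{(C-\psi)^2}.$$
By the definition of $C_*$, we have $h(0)=(1-u)/C$. Let $\nu$ be the inverse of $h$ on $(0,h(0))$, and zero beyond. Put $R_*(v)=1/C+\int_v^\infty\nu$. Since $\psi'=yw$, we have $R_*(h(y))=1/(C-\psi(y))$.

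Let $U'=R_*(U)$ with $U(0)=0$. The function $U$ is concave. It reaches $h(0)$ at time
$$\int_0^{h(0)}\frac{dv}{R_*(v)}=\int_0^\infty\frac w{C-\psi}=u,$$
where its slope is $1/C$. Its tangent at that point gives, for $0\le s\le1$,
$$(1-s)U(s)\le\frac{(1-s)(1-2u+s)}C\le\frac{(1-u)^2}C. \tag{11}$$
Also, the derivative of $\phi'/(C-\psi)$ is $w(\phi-C)/(C-\psi)^2$. Integrating it over $(0,\infty)$ yields
$$\int_0^\infty\phi(\nu(v))\,dv+\frac1{2C}=Ch(0)=1-u. \tag{12}$$

We now pass to finitely many states. Let $0\le\nu_0\le\nu$ be a bounded, nonincreasing, right-continuous function with finitely many steps. Put
$$\tilde\nu=\nu_0+\varepsilon\mathbf 1_{[0,\,1/(C\varepsilon))},\qquad \tilde R(v)=\int_v^\infty\tilde\nu\ \le R_*(v).$$
Since $\phi'(0)=1/2$, equation (12) shows that for any $\delta>0$ we can choose $\nu_0$ and $\varepsilon$ with $\int\phi(\tilde\nu)\ge1-u-\delta$. Fix this choice. For large $T$, let
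$$g_t=T^{-1/2}+Y_t,\qquad \mathbb P(Y_t>v)=\tilde\nu(v)/T\quad(v\ge0),$$
with $Y_t\ge0$ i.i.d. This is a finite-state channel.

For $k\ge1$, recursion (1) gives $Q_k=T^{-1/2}+U_k$, where $U_0=0$ and $U_{k+1}=U_k+\tilde R(U_k)/T$. This is Euler's scheme for the Lipschitz function $\tilde R\le R_*$, so $U_k\le U(k/T)+O(1/T)$ uniformly in $k\le T$. Moreover, $\mathbb E\sum_tY_t=O(1)$. By (11),
$$\mathrm{ON}\le\sqrt T\,(1-u)^2/C+O(1).$$

A non-causal schedule can harvest whenever $Y_t=0$, and spend that slot's energy at the highest later peak, if there is one. Therefore
$$\mathrm{OPT}\ge\frac{\mathbb P(Y_1=0)}{\sqrt T}\sum_{k=1}^{T-1}\int_0^\infty\Big[1-\Big(1-\frac{\tilde\nu(v)}T\Big)^k\Big]dv=\sqrt T\Big(\int\phi(\tilde\nu)+o(1)\Big).$$
Letting $T\to\infty$ and then $\delta\to0$ gives $\kappa_1\ge C/(1-u)=\kappa$.

*Part (b).* Let $X_t=T^{-1/2}+Y_t$, where $Y_t=T$ with probability $T^{-2}$ and $Y_t=0$ otherwise. The triangle inequality gives
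$$Q_j\le B_j\le T^{\theta-1/2}+j/T,\qquad \|X_{[1,k]}\|_m\le k^{1/m}T^{-1/2}+\sum_tY_t .$$
Since $\theta<1/2<1/m$ and $\mathbb E\sum_tY_t=1$,
$$\mathrm{ON}\le T^{1/m-1/2}\Big(\max_{0\le s\le1}s^{1/m}(1-s)+o(1)\Big).$$
The maximum equals $\frac m{m+1}(m+1)^{-1/m}$. Offline HTT can switch just before the first peak, so
$$\mathrm{OFF}\ge\Big(1-\frac1T\Big)\sum_{k=1}^{T-1}k^{1/m}T^{-3/2}=T^{1/m-1/2}\Big(\frac m{m+1}+o(1)\Big).\qquad∎$$

## Appendix D: Proof of Theorem 4

Write $H_t=\|X_{[1,t)}\|_m$ and $D_t=\|X_{[t,T]}\|_q$, so that $\mathrm{OFF}=\mathbb E\max_tH_tD_t$.

*Upper bound.* If $\mathrm{ON}=0$, at most one gain is not identically zero, and $\mathrm{OFF}=0$. Otherwise scale the gains so that $\mathrm{ON}=1$. Then $W_t\,\mathbb EH_t\le1$ for every $t$.

Let $\Delta_t=\|(X_t,W_{t+1})\|_q-W_{t+1}\ge0$, so that $\mathbb E\Delta_t=W_t-W_{t+1}$. Backward induction with the triangle inequality gives
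$$D_t\le W_t+\sum_{s\ge t}\Delta_s,\qquad\text{and hence}\qquad \mathbb ED_t\le2W_t. \tag{13}$$

*Step 1: the variable $L=\max_tH_tW_t$ has mean at most $4$.* Let $\tau$ be the first $t$ with $H_tW_t>2$, and let $\pi=\mathbb P(\tau<\infty)$. Switching at $\tau$ is admissible, so $\mathbb E[H_\tau W_\tau;\tau<\infty]\le1$ and $\pi\le1/2$. On $\{\tau=s\}$,
$$L\le H_sW_s+\max_{t\ge s}\|X_{[s,t)}\|_mW_t .$$
The last maximum is independent of $\{\tau=s\}$ and never exceeds $L$. Thus $\mathbb EL\le2(1-\pi)+1+\pi\,\mathbb EL$, which gives $\mathbb EL\le4$.

*Step 2: early switching times.* Let $t_0$ be the last $t$ with $W_t\ge2$, or $t_0=1$ if there is none. Then $\mathbb E\max_{s<t_0}X_s\le\mathbb EH_{t_0}\le1/2$. In particular, with probability at least $1/2$ no $X_s$ with $s<t_0$ exceeds $1$. Considering the first one that does, we obtain
$$\sum_{s<t_0}\mathbb E[X_s;X_s>1]\le2\,\mathbb E\max_{s<t_0}X_s\le1 .$$

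For $s<t_0$, put $d_s=X_s^q\mathbf 1\{X_s\le1\}$, and let $S_t=\sum_{t\le s<t_0}d_s$. On $[0,1]$ we have $(1+z)^\theta\ge1+\theta z\ln2$. Apply this with $z=d_s/W_{s+1}^q$, take expectations, and use Bernoulli's inequality. The result is
$$W_s^q\ge W_{s+1}^q+(\ln2)\,\mathbb Ed_s ,$$
and so $2\,\mathbb ES_t\le3W_t^q$.

Since $\mathbb Ee^{d_s}\le e^{2\mathbb Ed_s}$, the process $\exp(S_t-2\mathbb ES_t)$ is a supermartingale as $t$ decreases from $t_0$. Let $\zeta_t=\max_{t\le s\le t_0}(S_s-2\mathbb ES_s)\ge0$. The maximal inequality gives $\mathbb P(\zeta_t>z)\le e^{-z}$, so $\mathbb E\zeta_t^\theta\le1$. Also $S_t^\theta\le3W_t+\zeta_t^\theta$, and $\zeta_t$ is nonincreasing in $t$. The triangle inequality for $D_t$ now gives
$$\max_{t\le t_0}H_tD_t\le3L+H_{t_0}D_{t_0}+\sum_{s<t_0}H_sX_s\mathbf 1\{X_s>1\}+\sum_{s=2}^{t_0}(H_s-H_{s-1})\zeta_s^\theta .$$
By independence of past and future slots, the last three terms have means at most $2$, $1/2$ and $1/2$.

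*Step 3: later switching times.* By (13),
$$\max_{t>t_0}H_tD_t\le L+\sum_{s>t_0}H_s\Delta_s .$$
The term with index $s$ has mean $(W_s-W_{s+1})\,\mathbb EH_s$. Let $\epsilon=T^{-(1/m-1/2)^+}$, and let $t_1\le T+1$ be the first $t>t_0$ with $W_t<\epsilon$.

For $t_0<s<t_1$ we have $\epsilon\le W_s<2$, and the mean of the term is at most
$$1-W_{s+1}/W_s\le\min\{1,\ \ln(W_s/W_{s+1})\}.$$
These means sum to at most $1+\ln(2/\epsilon)$.

On $\mathbb R^T$ we have $\|\cdot\|_m\le\epsilon^{-2}\|\cdot\|_q$. For $s\ge t_1$, it follows that $H_s\le H_{t_1}+\epsilon^{-2}D_{t_1}$. The remaining means therefore sum to at most
$$W_{t_1}\big(\mathbb EH_{t_1}+2\epsilon^{-2}W_{t_1}\big)\le3 .$$

Together, the three steps give $\mathrm{OFF}\le12+3+1+\ln(2/\epsilon)+3<20+\ln(1/\epsilon)$.

*Lower bound.* Fix $0<\beta<1/m-1/2$ and $\rho>1$. Let
$$J=\lfloor\beta\ln T/\ln\rho\rfloor,\qquad n=\lfloor T/J\rfloor-1,\qquad \delta=1/\ln T .$$
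Form $J$ phases, each with $n$ deterministic slots followed by one random slot. Unused slots at the end have gain zero.

In phase $j$, the deterministic values of $X$ are equal to one another. They are chosen so that all deterministic values up to the end of that phase have $\ell_m$ norm $\rho^j$. The random slot has $X=Y_j$, where $Y_j=\delta\rho^{-j}T$ with probability $1/T$ and $Y_j=0$ otherwise.

Each deterministic value is at most $\rho^Jn^{-1/m}$. The $\ell_q$ norm $\eta$ of all of them therefore satisfies
$$\rho^J\eta=O(T^{2\beta+1-2/m}\ln T)=o(\delta).$$
For $t$ in phase $j$,
$$H_t\le\rho^j+\sum_iY_i,\qquad W_t\le\mathbb ED_t\le\eta+\frac{\delta\rho^{1-j}}{\rho-1}.$$
Since $\mathbb E\sum_iY_i=O(\delta)$, we obtain $\mathrm{ON}\le\delta\big(\frac\rho{\rho-1}+o(1)\big)$.

Switching just before the first nonzero $Y_j$ gives $\mathrm{OFF}\ge(1-J/T)J\delta$. Hence
$$\frac{\mathrm{OFF}}{\mathrm{ON}}\ge(1-o(1))\,\frac{\rho-1}{\rho\ln\rho}\,\beta\ln T .$$
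Let $\rho\downarrow1$ and $\beta\uparrow1/m-1/2$. ∎
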